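# Leader-Following Consensus of At Most Weakly Unstable Multi-agent Systems under Rate-Limited Delays up to Half the Shortest Period

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consensus designs based on linear matrix inequalities return a delay bound without telling how much larger the true one is. We study this gap for Gholami's integral sliding mode protocol with constant edge gains. The agents have one input, any order, and no eigenvalue in the open right half-plane, and $\omega$ is their largest undamped frequency. For every digraph with a globally reachable leader and every $h<\pi/\omega$, we construct gains that give exponential consensus under all unknown link delays $\tau_{ij}=\tau_{ji}\in[0,h]$ with $\dot\tau_{ij}\ge-d>-1$. For $\omega>0$, the original inequalities are infeasible once $h\ge1/(\sqrt3\,\omega)$. No constant gains go beyond $\pi/\omega$ if the agents are harmonic oscillators, or if they are undamped and some follower lies on no cycle. If periodically sampled links are also allowed, $\pi/\omega$ is the exact limit for all the agents and graphs considered. The main tool is a sharp pointwise inequality of Wirtinger type.

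## I. Introduction

Multi-agent systems (MASs) coordinate through links whose delays are unknown, differ from one another, and change with time. In leader-following consensus, each follower must reproduce the leader's motion from such delayed relative measurements. If that motion oscillates, a delay shifts the phase of the feedback, and the frequency of the oscillation restricts the delay that can be tolerated.

Constant delays were first treated for integrator agents [2]. Low-gain protocols were later developed for high-order agents with no eigenvalue in the open right half-plane, under uniform [3] and nonuniform [4] delays. With $h$ the delay bound and $\omega$ the largest undamped frequency, the condition $\omega h<\pi/2$ was obtained in [5]. For constant delays, compensating the midpoint of the interval readily doubles this range. In the opposite direction, no linear time-invariant controller of a single agent exceeds $\omega h=2\pi$ [6], and delay margins of second-order plants under PD and PID control were analyzed in [7].

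These frequency-domain arguments do not apply to time-varying delays. Truncated predictors handle such delays when they are known [8], and unknown ones of any size can be handled when the only undamped eigenvalue is zero [9]. Otherwise one relies on operator bounds [10], [11], [12], integral quadratic constraints [13], or integral inequalities [14]. For instance, the usual small-gain test bounds $y(t-\tau(t))-y(t-h/2)$ by $(h/2)\dot y$ in $L_2$. It needs $\omega h<2$, because the complementary sensitivity equals one at an undamped pole. Gholami [1] combined an integral sliding mode with a constant gain on each edge, assumed $|\dot\tau_{ij}|\le d<1$, and maximized over the gains a delay bound derived from linear matrix inequalities (LMIs).

We ask how large the tolerated delay in that design problem can really be. For agents with no eigenvalue in the open right half-plane, we reach the whole range $\omega h<\pi$, whereas the LMIs of [1] force $\omega h<1/\sqrt3$. The constant $\pi$ is optimal for harmonic oscillators on every graph, and for undamped agents of any order when some follower lies on no cycle. In these cases, delays varying at any rate $d<1$ cost nothing compared with constant ones. To our knowledge, no earlier design reaches the half period for such delays. The proof needs only the lower bound $\dot\tau\ge-d$, although the customary Lyapunov–Krasovskii argument uses the upper one.

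Section II gives the notation and the key inequality, and Section III states the problem. The design is in Section IV and its limits are in Section V. Section VI contains examples and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

We write $x'$ for the transpose, $|x|$ for the Euclidean norm, $\mathrm i=\sqrt{-1}$, and $\operatorname{sinc}x=(\sin x)/x$. The digraph $\mathcal G$ has followers $1,\dots,N$ and a leader $0$. An edge $(i,j)$, of weight $\alpha_{ij}>0$, means that follower $i$ receives from agent $j\ne i$. Otherwise $\alpha_{ij}=0$. The leader is *globally reachable* if a path leads to it from every follower.

The first lemma is our main tool. The other two are standard.

**Lemma 1.** *For real $f\in H^1(0,\pi)$, put*
$$f_\pm=\frac{f(0)\pm f(\pi)}2,\qquad w=\frac12\int_0^\pi f,\qquad \mathcal S(f)=4f_+w+\int_0^\pi(\dot f^2-f^2).$$
*Then $\mathcal S(f)\ge0$ and, for all $\theta\in[0,\pi]$,*
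$$\big(f(\theta)-f_+-f_-\cos\theta-w\sin\theta\big)^2\le\mathcal S(f)\sin\theta. \tag{1}$$
*Equality holds for $f(r)=|\sin(r-\theta)|$.*

**Lemma 2** ([15, Ch. 2])**.** *If $(A,B)$ is stabilizable and $A$ has no eigenvalue in the open right half-plane, the positive definite solution of $A'P+PA-PBB'P=-\epsilon I$ tends to zero as $\epsilon\downarrow0$.*

**Lemma 3.** *Let $E$ be the space of all $x\in\mathbb R^n$ for which $e^{At}x$ is bounded on $\mathbb R$. If a symmetric matrix $Z$ is positive definite on $E$, then $A'X+XA<Z$ for some symmetric $X$.*

## III. Problem Statement

As in [1], the followers and the leader obey
$$\dot x_i=Ax_i+B(u_i+\psi_i),\qquad \dot x_0=Ax_0. \tag{2}$$
Here $B=[0\ \cdots\ 0\ b]'$ with $b>0$, and $A$ is the companion matrix with last row $[-a_1\ \cdots\ -a_n]$. Its characteristic polynomial is $p(s)=s^n+a_ns^{n-1}+\dots+a_1$. We do not require $a_j>0$.

**Assumption 1.** The leader is globally reachable, and the perturbations are measurable with $|\psi_i(t)|\le\Gamma$.

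**Assumption 2.** The agents are at most weakly unstable: $A$ has no eigenvalue in the open right half-plane.

Repeated imaginary eigenvalues are allowed. Let $\omega$ be the largest $\xi\ge0$ with $p(\mathrm i\xi)=0$, or zero if there is none, and read $\pi/0$ as $\infty$. The agents are *undamped* if all their eigenvalues lie on the imaginary axis. They are *single-frequency* if $\omega>0$ and $\pm\mathrm i\omega$ are their only eigenvalues on that axis.

The goal is to drive every error $e_i=x_i-x_0$ to zero with constant gains, for as large a delay bound $h$ as possible.

## IV. Proposed Distributed Consensus Protocol

We keep the protocol of [1]:
$$u_i=v_i-\rho\operatorname{sign}(s_i),\qquad v_i(t)=-\sum_{j=0}^N\alpha_{ij}k_{ij}\,(x_i-x_j)(t-\tau_{ij}(t)), \tag{3}$$
$$s_i=\mathbf 1'x_i+z_i,\qquad \dot z_i=-\mathbf 1'(Ax_i+Bv_i),\qquad s_i(0)=0,$$
with $\rho>\Gamma$ and real row vectors $k_{ij}$. We have corrected the sign of $Ax_i$ in $\dot z_i$. Unlike the optimization in [1], we do not constrain the entries of $k_{ij}$ to be positive.

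Since $\dot s_i=b(\psi_i-\rho\operatorname{sign}s_i)$, every Filippov solution has $s_i\equiv0$, and the perturbation is cancelled [16]. Thus, for any gains,
$$\dot e_i=Ae_i+Bv_i,\qquad v_i(t)=-\sum_j\alpha_{ij}k_{ij}(e_i-e_j)(t-\tau_{ij}(t)),\qquad e_0=0. \tag{4}$$
Initial histories are continuous on $[-h,0]$.

We distinguish four types of delay $\tau:[0,\infty)\to[0,h]$.

- $\mathsf G_d$: $\tau$ is locally absolutely continuous and $|\dot\tau|\le d$ a.e. This is the type in [1].
- $\mathsf R_d$: $\tau$ is locally absolutely continuous and $\dot\tau\ge-d$ a.e. This includes $\mathsf G_d$.
- $\mathsf S$: $\tau(t)=(t-t_0)\bmod H$ with $0<H\le h$. This is sample-and-hold with unknown period and phase.
- $\mathsf O$: $t-\tau(t)$ is nondecreasing. This includes $\mathsf S$, aperiodic sampling, and $\mathsf G_d$ for $d\le1$.

**Assumption 3.** On two-way links, $\tau_{ij}=\tau_{ji}$. Each delay is of type $\mathsf R_d$ or $\mathsf S$, for a fixed $d\in[0,1)$. For single-frequency agents, any fixed $d\in[0,2)$ and the type $\mathsf O$ are also allowed.

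The design rests on the fact that a delayed undamped motion stays positively correlated with its own average over the delay window. Let $\ell=[1\ 0\ \cdots\ 0]$.

**Lemma 4.** *Let $\omega h<\pi$. There are $T,c_0>0$, depending only on $A,h,d$, with the following property. For every delay allowed by Assumption 3, every $t\ge T$ and every $x\in E$, the signals $y(s)=\ell e^{A(s-t)}x$ and $\bar y(s)=\frac1h\int_{s-h}^sy$ satisfy*
$$\frac1T\int_{t-T}^t\bar y(s)\,y(s-\tau(s))\,ds\ge c_0|x|^2. \tag{5}$$

Accordingly, we compensate the averaged delay
$$M=\frac1h\int_0^he^{-Ar}dr .$$
This matrix is invertible when $\omega h<\pi$, because $(1-e^{-\lambda h})/(\lambda h)$ vanishes only for $\lambda h\in2\pi\mathrm i\mathbb Z\setminus\{0\}$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $h<\pi/\omega$. There are edge weights $c_{ij}>0$ and numbers $\gamma,\varepsilon>0$, depending only on $A,B,\mathcal G,h,d$, such that the following holds. The LMIs*
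$$AW+WA'-BB'<0,\qquad W>\varepsilon^{-1}I \tag{6}$$
*are feasible, and for any solution the gains*
$$k_{ij}=\frac{c_{ij}}{\alpha_{ij}}\,k,\qquad k=\gamma B'W^{-1}M^{-1} \tag{7}$$
*give*
$$|e(t)|\le Ce^{-\lambda t}\max_{-h\le s\le0}|e(s)|,$$
*with $C,\lambda>0$ independent of the delays and perturbations. If every edge that lies on a cycle is two-way, one may take $c_{ij}=1$.*

**Remark 1.** Multiplying a low Riccati gain by a large factor follows [3]–[5], and compensating a delay by a matrix exponential follows [8]. What is new is the use of the average $M$ together with Lemma 4. The LMIs (6) have size $n$, whatever the number of agents and delays.

**Remark 2.** The design is low-gain, so convergence can be slow near the limit. The proof takes $\gamma$ large and then $\varepsilon$ small, and does not give numerical values for them.

## V. Solving the Delay Optimization

For a family $\mathsf T$ of delay types, let $\tau^\star(\mathsf T)$ be the supremum of all $h$ for which some constant gains give $e(t)\to0$, for every initial history and all delays $\tau_{ij}=\tau_{ji}$ of those types. Define
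$$\vartheta=\sum_{p(\lambda)=0,\ \operatorname{Re}\lambda<0}\Big(\frac\pi2-\arg(\mathrm i\omega-\lambda)\Big),$$
with multiplicities and principal arguments. For undamped agents, $\vartheta=0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\omega>0$, and fix any real gains. In each case below, consensus fails for some initial history and some delay common to all links, which can be chosen:*

*(a) of type $\mathsf S$, with $H=\pi/\omega$;*

*(b) constant and smaller than $2\pi/\omega$;*

*(c) constant and smaller than $(\pi+2\vartheta)/\omega$, if some follower lies on no cycle, or if all gains are nonnegative multiples of one vector;*

*(d) constant and smaller than $\pi/\omega$, if $p(s)=s^2+\omega^2$.*

Part (a) is the classical loss of controllability under pathological sampling [17], and (b) is a network form of the bound in [6]. Part (d) shows that neither cycles nor edge-dependent gains help harmonic oscillators. Theorems 1 and 2 together give the following.

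**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\omega>0$ and $0\le d<1$.*

1. *Always, $\pi/\omega\le\tau^\star(\mathsf R_d)\le\tau^\star(\mathsf G_d)\le2\pi/\omega$. If some follower lies on no cycle, then also $\tau^\star(\mathsf G_d)\le(\pi+2\vartheta)/\omega$.*
2. *$\tau^\star(\mathsf G_d)=\tau^\star(\mathsf R_d)=\pi/\omega$ for harmonic oscillators on every graph, and for undamped agents when some follower lies on no cycle.*
3. *$\tau^\star(\mathsf G_d\cup\mathsf S)=\tau^\star(\mathsf R_d\cup\mathsf S)=\pi/\omega$, with no further condition on the agents or the graph.*
4. *$\tau^\star(\mathsf O)=\pi/\omega$ for single-frequency agents on every graph.*

The rate bound in $\mathsf R_d$ cannot be dropped, and the number $2$ in Assumption 3 is sharp.

**Theorem 3.** *For one follower with $p(s)=s^2+\omega^2$ and $\omega>0$, we have $\tau^\star(\mathsf R_d)=\pi/\omega$ if $0\le d<2$, and $\tau^\star(\mathsf R_d)<\pi/\omega$ if $d>2$.*

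For comparison, after its sums are collected, the first LMI of [1, Theorem 3] reads
$$\begin{bmatrix}A_c'P+PA_c+Q+3hA_0'(R+\bar R)A_0&hP\hat A&hP\tilde A\\ *&-hR&0\\ *&*&-h\bar R\end{bmatrix}<0. \tag{8}$$
Here $P,Q,R,\bar R>0$, $A_0=I_N\otimes A$, and $A_c=A_0+\hat A+\tilde A$. The matrices $\hat A,\tilde A$ contain the gains.

**Proposition 1.** *For any gains, feasibility of (8) implies $\omega h<1/\sqrt3$.*

Thus, under Assumption 2 with $\omega>0$, Theorem 1 enlarges the range certified in [1] by a factor of at least $\pi\sqrt3>5.4$.

## VI. Verification of Results

The following examples are evaluated analytically.

The agent simulated in [1] has $p(s)=s^3+3s^2+2s+1$, which is Hurwitz. Its true delay limit is infinite, since even zero linear gains give consensus. The value $0.8$ s reported there is therefore not a limit of the protocol.

Changing the constant coefficient to $6$ gives $p(s)=(s+3)(s^2+2)$ and a persistently oscillating leader. On any graph, (8) is infeasible for $h\ge1/\sqrt6\approx0.408$ s. Theorem 1 covers every $h<\pi/\sqrt2\approx2.221$ s. For order-preserving delays, this is the exact limit.

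Finally, $p(s)=(s+0.1)(s^2+1)(s^2+4)^2$ has two frequencies and unbounded free motions. Here $\omega=2$ and $\vartheta=\arctan0.05$. If some follower lies on no cycle, then
$$1.570<\tau^\star(\mathsf G_d)<1.621\qquad\text{for every }d\in[0,1),$$
whereas (8) needs $h<0.289$. Moving the stable pole toward zero keeps all coefficients positive and sends $\vartheta$ to zero. Hence the constant $\pi$ cannot be increased even within the class of agents considered in [1].

## VII. Conclusions

For agents with no eigenvalue in the open right half-plane, constant gains tolerate multiple unknown delays with $\dot\tau\ge-d>-1$ up to half the shortest undamped period. This range is exact in the cases listed in Corollary 1.

We have not determined the exact value of $\tau^\star(\mathsf G_d)$ for agents with damped modes, or for higher-order undamped agents when every follower lies on a cycle. Exponentially unstable agents, and order-preserving delays with several frequencies, are also left open.

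## Appendix

### Proof of Lemma 1

The bilinear form associated with $\mathcal S$ is
$$\mathcal S(f,g)=\int_0^\pi(\dot f\dot g-fg)+f_+\int_0^\pi g+g_+\int_0^\pi f .$$
Direct computation gives $\mathcal S(\cos,g)=0$ and $\mathcal S(1,g)=\pi g_+$ for all $g$. Write $f=f_++f_-\cos r+z$, so that $z(0)=z(\pi)=0$. By Wirtinger's inequality,
$$\mathcal S(f)=\pi f_+^2+\int_0^\pi(\dot z^2-z^2)\ge0 .$$

For $\theta\in\{0,\pi\}$, both sides of (1) vanish. Otherwise let $g(r)=|\sin(r-\theta)|$. Then
$$g(0)=g(\pi)=\sin\theta,\qquad \dot g(0)=\dot g(\pi)=-\cos\theta,\qquad \int_0^\pi g=2 .$$
Moreover, $\ddot g+g=0$ away from $\theta$, where $\dot g$ jumps by $2$. Integration by parts yields
$$\mathcal S(f,g)=-2\big(f(\theta)-f_+-f_-\cos\theta-w\sin\theta\big).$$
In particular $\mathcal S(g,g)=4\sin\theta$. The Cauchy–Schwarz inequality for $\mathcal S$ is now (1), with equality at $f=g$. ∎

### Proof of Lemma 3

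This is a degenerate case of the Kalman–Yakubovich–Popov lemma, and we use the separation argument of [18]. If no $X$ exists, there is a nonzero $Y\ge0$ with $\operatorname{tr}Y(Z-A'X-XA)\le0$ for all symmetric $X$. Hence $AY+YA'=0$ and $\operatorname{tr}YZ\le0$.

Write $Y=\sum_lx_lx_l'$. Since $e^{At}Ye^{A't}=Y$, the sum $\sum_l|e^{At}x_l|^2$ is constant. Every $x_l$ therefore lies in $E$, so $\operatorname{tr}YZ>0$, a contradiction. ∎

### Proof of Lemma 4

The signal is a real trigonometric polynomial $y(s)=\sum_l\hat y_le^{\mathrm i\xi_ls}$, where the $\mathrm i\xi_l$ are the distinct eigenvalues of $A$ on the imaginary axis. Since $(\ell,A)$ is observable, $\|y\|^2:=\sum_l|\hat y_l|^2$ is equivalent to $|x|^2$, uniformly in $t$. It suffices to find $c>0$ and $C$, depending only on $A,h,d$, such that
$$\int_I\bar y(s)y(s-\tau(s))\,ds\ge(c|I|-C)\|y\|^2 \tag{9}$$
on every bounded interval $I\subset[0,\infty)$. Put $\beta=\omega h/2<\pi/2$.

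*Type $\mathsf R_d$ with $d<1$.* Rescale time so that $h=\pi$. This preserves $d$ and makes $\omega<1$. Apply Lemma 1 to $f(r)=y(s-r)$ with $\theta=\tau(s)$. Then $w=\frac\pi2\bar y$ and $f_-=\dot w$. Writing $S(s)=\mathcal S(f)$, we have almost everywhere
$$
\begin{aligned}
w\,y(s-\tau)&\ge wf_++w\dot w\cos\tau+w^2\sin\tau-|w|\sqrt{S\sin\tau}\\
&=wf_++\Big(1+\frac{\dot\tau}2\Big)w^2\sin\tau-|w|\sqrt{S\sin\tau}+\frac{d}{ds}\frac{w^2\cos\tau}2\\
&\ge wf_+-\frac{S}{4-2d}+\frac{d}{ds}\frac{w^2\cos\tau}2 .
\end{aligned}\tag{10}
$$
The last step uses $1+\dot\tau/2\ge1-d/2$ and completes the square.

The derivative term integrates to $O(\|y\|^2)$. The remaining terms form a trigonometric polynomial that does not involve $\tau$. Its integral over $I$ is $|I|$ times its mean, up to $O(\|y\|^2)$. With $\langle\cdot\rangle$ denoting the mean,
$$\langle wf_+\rangle=\frac\pi2\sum_l|\hat y_l|^2\operatorname{sinc}\pi\xi_l,\qquad \langle S\rangle=4\langle wf_+\rangle-\pi\sum_l|\hat y_l|^2(1-\xi_l^2).$$
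Euler's product gives $\operatorname{sinc}\pi\xi\le1-\xi^2$ for $|\xi|\le1$. Therefore
$$\Big\langle wf_+-\frac S{4-2d}\Big\rangle=\frac{\pi}{4-2d}\sum_l|\hat y_l|^2\big(1-\xi_l^2-d\operatorname{sinc}\pi\xi_l\big)\ge\frac{\pi(1-d)(1-\omega^2)}{4-2d}\|y\|^2,$$
which proves (9).

*Type $\mathsf S$.* Incomplete sampling periods contribute $O(\|y\|^2)$. The $q$ complete periods, starting at the instants $t_j$, contribute
$$\int_0^H\sum_{j=1}^q\bar y(t_j+r)\,y(t_j)\,dr .$$
Expand the product in frequencies. The terms with equal frequencies total
$$q\sum_l|\hat y_l|^2\operatorname{sinc}\frac{\xi_lh}2\int_0^H\cos\big(\xi_l(r-h/2)\big)dr\ge qH\operatorname{sinc}\beta\,\cos\beta\,\|y\|^2 .$$
For $\xi_l\ne\xi_m$, the sum over $j$ is geometric. The corresponding term is at most $|\hat y_l\hat y_m|H/|\sin((\xi_l-\xi_m)H/2)|$ in modulus. This is bounded uniformly in $H\in(0,h]$, because $|\xi_l-\xi_m|H/2\le\omega h<\pi$. Hence (9) holds.

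In the two remaining cases the agents are single-frequency, and by homogeneity we may take $y(s)=\cos(\omega s+\varphi)$. Set $r=\omega s+\varphi-\beta$ and $\delta=\beta-\omega\tau\in[-\beta,\beta]$. Then
$$\bar y(s)\,y(s-\tau)=\operatorname{sinc}\beta\,\cos r\cos(r+\delta).$$

*Type $\mathsf R_d$ with $d<2$.* We have $d\delta/dr=-\dot\tau\le d$, and
$$\cos r\cos(r+\delta)=\Big(1-\frac12\frac{d\delta}{dr}\Big)\cos\delta\cos^2r+\frac d{dr}\frac{\sin\delta\cos^2r}2 . \tag{11}$$
The first term is at least $(1-d/2)\cos\beta\cos^2r$, which gives (9).

*Type $\mathsf O$.* The function $\phi(r)=r+\delta(r)$ is nondecreasing. Decompose
$$\cos\phi=\sum_{m\in\mathbb Z}(-1)^m\int_0^{\pi/2}\mathbf 1_{\{|\phi-m\pi|<\theta\}}\sin\theta\,d\theta .$$
The $m$th term is supported in $|r-m\pi|<\pi$. At most four such intervals are cut by the ends of $I$, and their terms contribute $O(1)$.

For a term whose interval lies inside $I$, monotonicity shows that $\{r:|\phi(r)-m\pi|<\theta\}$ is a possibly empty interval. Its ends $m\pi+r_1\le m\pi+r_2$ satisfy $|r_1+\theta|\le\beta$ and $|r_2-\theta|\le\beta$. The integral of $(-1)^m\cos r$ over it equals
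$$2\cos\frac{r_1+r_2}2\,\sin\frac{r_2-r_1}2\ge2\cos\beta\,\sin\big(\max\{\theta-\beta,0\}\big).$$
Each such term thus contributes at least $2\cos\beta\int_\beta^{\pi/2}\sin(\theta-\beta)\sin\theta\,d\theta>0$. This proves (9). ∎

### Proof of Theorem 1

In Steps 1–3, $C$ denotes constants that do not depend on $t$, the delays, $\gamma$, $\varepsilon$, $W$, or the parameter $\eta$ introduced below.

*Step 1: choice of weights.* Given edge weights $c_{ij}$, node weights $m_i>0$ and a path $\zeta=(\zeta_1,\dots,\zeta_N)$ in $\mathbb R^{Nn}$, put $\zeta_0=0$ and
$$F(s)=\sum_im_i\,\ell M\zeta_i(s)\sum_jc_{ij}\,\ell(\zeta_i-\zeta_j)(s-\tau_{ij}(s)). \tag{12}$$
Take $T$ from Lemma 4. Let $G_t(x)$ be the value of $\frac1T\int_{t-T}^tF$ on the free path $\zeta_i(s)=e^{A(s-t)}x_i$. On this path, $\ell M\zeta_i=\bar y_i$ with $y_i=\ell\zeta_i$. The quadratic forms $G_t$ are uniformly bounded. We choose the weights so that they are uniformly positive definite on $E^N$.

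Let $\mathcal H=\mathcal G$ if every edge on a cycle is two-way. Otherwise let $\mathcal H$ be a spanning tree directed toward the leader. Start with $c_{ij}=1$ on $\mathcal H$ and zero elsewhere. Number the strongly connected follower components of $\mathcal H$ so that an edge leaving a component ends in an earlier one or at the leader.

The two directions of an edge inside a component share one delay. Before multiplication by the node weights, their terms in (12) add up to
$$(\bar y_i-\bar y_j)(s)\,(y_i-y_j)(s-\tau_{ij}(s)).$$
For $x\in E^N$, this has average at least $c_0|x_i-x_j|^2$ by Lemma 4. An edge $(i,j)$ leaving the component contributes at least $c_0|x_i|^2-C|x_i||x_j|$.

Every component is connected and has a leaving edge. So component $l$ contributes at least $c|x^{(l)}|^2-C\sum_{l'<l}|x^{(l')}|^2$ for some $c>0$, where $x^{(l)}$ collects its states. Taking $m_i=\kappa^l$ on component $l$, with $\kappa$ small, makes $G_t$ uniformly positive definite on $E^N$. This persists when the remaining edges receive sufficiently small positive weights. Fix these weights.

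Let $\Pi$ be the orthogonal projector onto $E$. By uniform boundedness and Young's inequality, there is $c_1>0$ such that, for all $x\in\mathbb R^{Nn}$,
$$G_t(x)\ge\sum_ix_i'Zx_i,\qquad Z=c_1\Pi-C(I-\Pi).$$
Lemma 3 then provides a symmetric $X$ and $c_2>0$ with
$$\sum_ix_i'(A'X+XA)x_i-G_t(x)\le-c_2|x|^2 . \tag{13}$$

*Step 2: low-gain estimates.* By Lemma 2, (6) is feasible for every $\varepsilon>0$. For any solution, $P=W^{-1}$ satisfies $P<\varepsilon I$ and $A'P+PA<PBB'P$.

Let $\Omega$ have the rows $k,kA,\dots,kA^{n-1}$, and set $\zeta_i=\Omega e_i$. The companion form and the Cayley–Hamilton theorem give $\Omega A=A\Omega$. Hence
$$\dot\zeta_i=A\zeta_i+\Omega Bv_i,\qquad \ell\zeta_i=ke_i,\qquad \ell M\zeta_i=\gamma B'Pe_i .$$
Along (4), formula (12) therefore becomes
$$F=-\gamma\sum_im_i(B'Pe_i)v_i. \tag{14}$$
Also $\sigma:=|\Omega B|\le C\gamma\varepsilon$. We assume $\varepsilon$ so small that $\sigma\le1$ and $B'PB\le b^2\varepsilon\le1$.

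Since $PBB'P\le(B'PB)P\le P$, we have $e^{A'r}Pe^{Ar}\le e^rP$ for $r\ge0$. Thus $|B'Pe^{Ar}x|^2\le C\varepsilon\,x'Px$ for $r\in[0,1]$. The matrices $e^{Ar}$, $r\in[0,1]$, span the polynomials in $A$. Each $M^{-1}A^j$ is therefore a fixed finite combination of them, and
$$|\zeta_i|^2\le C\gamma^2\varepsilon\,e_i'Pe_i . \tag{15}$$

Let $L=T+h$, $t\ge L$, and $J^2=\int_{t-L}^t|v|^2$. Variation of constants gives
$$|\zeta_i(s)-e^{A(s-t)}\zeta_i(t)|\le C\sigma J,\qquad s\in[t-L,t].$$
With $\zeta=\zeta(t)$ and $s\in[t-T,t]$, it follows that
$$|v(t)|^2+|F(s)|\le C(|\zeta|^2+\sigma^2J^2),\qquad \Big|\frac1T\int_{t-T}^tF-G_t(\zeta)\Big|\le C\sigma(|\zeta|^2+J^2). \tag{16}$$

*Step 3: Lyapunov–Krasovskii functional.* For $\eta\in(0,1]$, let $V=V_1+V_2+V_3+V_4$, where
$$V_1=\frac\gamma2\sum_im_ie_i'Pe_i,\qquad V_2=\sum_i\zeta_i'X\zeta_i,$$
$$V_3=\frac1T\int_{t-T}^t(s-t+T)F(s)\,ds,\qquad V_4=\eta\int_{t-L}^t(s-t+2L)|v(s)|^2ds .$$
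By (14), (16) and the strict Riccati inequality, there is $\mu>0$, depending on $\gamma$ and $P$, such that almost everywhere
$$
\begin{aligned}
\dot V_1&\le-\mu|e|^2+C\gamma^{-1}|\zeta|^2-F(t),\\
\dot V_2&\le\sum_i\zeta_i'(A'X+XA)\zeta_i+C\sigma(|\zeta|^2+J^2),\\
\dot V_3&\le F(t)-G_t(\zeta)+C\sigma(|\zeta|^2+J^2),\\
\dot V_4&\le C\eta|\zeta|^2+C\sigma J^2-\eta J^2 .
\end{aligned}
$$
Adding these and using (13),
$$\dot V\le-\mu|e|^2-\big(c_2-C(\gamma^{-1}+\eta+\sigma)\big)|\zeta|^2-(\eta-C\sigma)J^2 .$$
By (15) and (16),
$$V\ge\Big(\frac\gamma2\min_im_i-C\gamma^2\varepsilon\Big)\sum_ie_i'Pe_i+(\eta L-C\sigma^2)J^2 .$$

Choose $\gamma$ and $\eta$ with $C(\gamma^{-1}+\eta)\le c_2/2$, and then choose $\varepsilon$ sufficiently small. Then $V$ lies between two positive multiples of $|e|^2+J^2$, and $\dot V\le-\mu|e|^2-\eta J^2/2$. So $V$ decays exponentially for $t\ge L$, uniformly in the delays. Gronwall's inequality bounds the solution on $[0,L]$ in terms of its initial history. ∎

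### Proof of Theorem 2

(a) By controllability, there is a complex row vector $g$ with $gA=\mathrm i\omega g$ and $gB=\mathrm i\omega$. Give every link the delay $t\bmod(\pi/\omega)$. On each sampling interval $v_1$ is a real constant, and $z=ge_1$ satisfies $\dot z=\mathrm i\omega(z+v_1)$. Over that interval, $z$ is mapped to $-z-2v_1$. Hence $|\operatorname{Im}z|$ is the same at all sampling instants, and it is nonzero if $e_1(0)=B$.

For a common constant delay $\tau$, the characteristic function of (4) is $\chi(s,e^{-s\tau})$, where
$$\chi(s,z)=\det\big(p(s)I+zK(s)\big).$$
Here, with $k_{ij}(s)=k_{ij}[1\ s\ \cdots\ s^{n-1}]'$, the $N\times N$ matrix $K$ has entries $K_{ii}=b\sum_{j=0}^N\alpha_{ij}k_{ij}(s)$ and $K_{ij}=-b\alpha_{ij}k_{ij}(s)$ for $i\ne j$.

We may assume that $\chi(\cdot,1)$ is Hurwitz, since otherwise $\tau=0$ proves (b)–(d). In particular $\det K(\mathrm i\omega)\neq0$. If $\chi(\mathrm i\nu,e^{-\mathrm i\theta})=0$ with $\nu>0$ and $\theta\ge0$, the delay $\theta/\nu$ admits a nondecaying solution.

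(b) The spectral radius of $K(\mathrm i\nu)/p(\mathrm i\nu)$ is continuous on $(\omega,\infty)$. It tends to $\infty$ at $\omega$ and to $0$ at $\infty$. For some $\nu>\omega$, this matrix therefore has an eigenvalue $-e^{\mathrm i\theta}$ with $\theta\in[0,2\pi)$. The delay $\theta/\nu$ is smaller than $2\pi/\omega$.

For the other two parts, let $f$ be a real polynomial with no zero on $\mathrm i[\nu,\infty)$, where $\nu>0$. Let $\Delta_f(\nu)$ be the increment of $\arg f(\mathrm i\xi)$ as $\xi$ runs from $\nu$ to $\infty$. A root $\lambda$ in the open left half-plane contributes $\pi/2-\arg(\mathrm i\nu-\lambda)$, which is positive and decreasing in $\nu$. This contribution is below $\pi/2$ for a real root, and totals less than $\pi$ for a conjugate pair. Roots on the imaginary axis contribute zero, and the remaining roots contribute negatively. Hence
$$\Delta_f(\nu)\le\frac\pi2\deg f,\qquad\text{and}\qquad\Delta_f(\nu)>0\ \text{ for nonconstant Hurwitz }f. \tag{17}$$

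(c) If some follower lies on no cycle, then after reordering $K$ is block triangular with a $1\times1$ diagonal block. If the gains are nonnegative multiples of one vector, $K$ is a scalar polynomial times a constant matrix with nonpositive off-diagonal entries. That matrix has a real eigenvalue by the Perron–Frobenius theorem. In both cases $\chi$ has a factor $p+zq$, with $q$ real and $\deg q<n$. Then $p+q$ is Hurwitz and $q(\mathrm i\omega)\ne0$.

Let $\nu>\omega$ be the largest frequency at which $|q|=|p|$, and write $(q/p)(\mathrm i\nu)=-e^{\mathrm i\theta}$ with $\theta\in(0,2\pi)$. On $\mathrm i[\nu,\infty)$, the function $1+q/p$ has positive real part. Its argument moves from $\arg(1-e^{\mathrm i\theta})=(\theta-\pi)/2$ to $0$. Thus
$$\frac{\theta-\pi}2=\Delta_p(\nu)-\Delta_{p+q}(\nu)<\vartheta,$$
and $\theta/\nu<(\pi+2\vartheta)/\omega$.

(d) Suppose that $\chi(\mathrm i\nu,e^{-\mathrm i\theta})$ has no zero on the half-strip $\nu\ge\omega$, $0\le\theta\le\pi$. Its quotient by $(\mathrm i\nu)^{2N}$ tends to $1$ as $\nu\to\infty$, uniformly in $\theta$. The quotient therefore has a continuous argument $\Theta(\nu,\theta)$ that tends to zero.

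The polynomials $\chi(\cdot,\pm1)$ are real and have degree $2N$. By (17),
$$\Theta(\omega,0)=-\Delta_{\chi(\cdot,1)}(\omega)<0,\qquad\Theta(\omega,\pi)=-\Delta_{\chi(\cdot,-1)}(\omega)\ge-N\pi .$$
But $\chi(\mathrm i\omega,z)=z^N\det K(\mathrm i\omega)$, so $\Theta(\omega,\pi)=\Theta(\omega,0)-N\pi<-N\pi$, a contradiction. Hence the half-strip contains a zero. It has $\nu>\omega$, so $\theta/\nu<\pi/\omega$. ∎

### Proof of Theorem 3

The case $d<2$ follows from Theorems 1 and 2(d). Let $d>2$ and rescale time so that $\omega=1$. The first error coordinate obeys
$$\ddot x+x=-q_0x(t-\tau)-q_1\dot x(t-\tau).$$

Suppose that a sequence of gains tolerates delay bounds $h\uparrow\pi$. The proof of Theorem 2(c) gives $\nu>1$ and $\theta<\pi$ with
$$h<\theta/\nu,\qquad q_0+\mathrm i\nu q_1=(\nu^2-1)e^{\mathrm i\theta}.$$
Hence $\nu\to1$ and $\theta\to\pi$. Consequently $\epsilon:=-q_0\to0^+$ and $q_1=o(\epsilon)$.

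Fix a small $\eta\le1/2$. Let $\tau_0$ vanish on $[0,\pi/2-\eta]$, rise linearly to $1$ at $t=\pi/2$, fall to zero with slope $-d$, and then remain zero. Identity (11), with $r=t$ and $\delta=\pi/2-\tau_0$, gives
$$\Lambda:=\int_0^\pi\cos t\,\sin(t-\tau_0)\,dt=-\int_0^\pi\Big(1+\frac{\dot\tau_0}2\Big)\sin\tau_0\,\cos^2t\,dt .$$
The falling part contributes a positive number independent of $\eta$, and the rising part contributes $O(\eta^2)$. So $\Lambda>0$ for small $\eta$.

Since $t-\tau_0(t)\ge0$, the solution with $x(0)=0$ and $\dot x(0)=1$ does not depend on the earlier history. Along the sequence of gains it converges to $\sin t$ in $C^1[0,4]$, so it has a zero $t_1\to\pi$. Integrating the derivative of $x^2+\dot x^2$ over $[0,t_1]$ gives
$$\dot x(t_1)^2=1+2\epsilon\Lambda+o(\epsilon),$$
which eventually exceeds $1$.

Now repeat $\tau_0|_{[0,t_1]}$ periodically. This delay is of type $\mathsf R_d$ and takes values in $[0,1]\subset[0,h]$. The solution satisfies $x(t+t_1)=\dot x(t_1)x(t)$ for $t\ge0$, so it is unbounded. This contradicts the choice of gains. ∎

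### Proof of Proposition 1

We may assume $\omega>0$. Take $x\neq0$ with $A_0x=\mathrm i\omega x$, so that $x^*(A_0'P+PA_0)x=0$. Evaluate (8) on the vector $(x,-x/h,-x/h)$. All terms containing $\hat A$ or $\tilde A$ cancel, leaving
$$x^*Qx+\big(3h\omega^2-h^{-1}\big)\,x^*(R+\bar R)x<0 .$$
Therefore $3h^2\omega^2<1$. ∎
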